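# On the Optimality of Reward Function Updates in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) alternates between updating a reward function and solving the RL problem that it defines. Function-space reward updates work well in this loop and have recently been explained as Fisher-preconditioned gradient steps. This leaves open whether a better update exists. In this paper, we determine, up to logarithmic factors, how many reward updates distribution matching requires in large state spaces.

Let $H$ be the effective horizon and $\beta$ the weight of the matching term. For entropy-regularized reverse-KL IRL, we prove that every algorithm needs $\Omega(\kappa)$ rounds of RL, where $\kappa=(1+\beta H)/(1+\beta)$. The function-space update attains this bound, so no form of momentum or preconditioning can accelerate it in the worst case. We then consider arbitrary convex objectives that are Lipschitz in total variation, which include imitation from states alone. We give a Fisher-preconditioned update with a correction for the drift of the metric. It reaches accuracy $\varepsilon$ in $O(H\log|\mathcal A|/\varepsilon)$ RL calls, and we prove that this is also optimal. The upper bounds do not depend on the number of states. The lower bounds hold for randomised learners that solve many RL problems in parallel, at any fixed precision, with access to a simulator.

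## 1 Introduction

Inverse Reinforcement Learning (IRL) seeks a reward function that explains demonstrated behaviour (Ng and Russell, 2000). Its standard algorithms propose a reward, solve the resulting RL problem, compare the agent's occupancy with the expert's, and repeat (Abbeel and Ng, 2004; Ziebart et al., 2010). Each pass contains an RL problem, so the number of passes largely determines the cost.

Arenz et al. (2016) found that far fewer passes are needed if the reward is moved directly towards a log-density ratio. This *function-space update* underlies the trust-region method of Diwan et al. (2026a). Diwan, Peters and Arenz (2026b) showed that it is a gradient step preconditioned by an average Fisher matrix. They compared it with an ideal preconditioner that would finish in one step, and bounded its error after $K$ steps by $O(1/\sqrt K)$ plus a constant.

We ask how close *any* reward update can come to that ideal. Our answer rests on the following observation:

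> *An RL solver steers only towards states that the reward singles out, and the learner can single out only states that it has learnt to tell apart. A reward update may therefore advance by a single step of the dynamics, however well the RL problem is solved.*

We turn this observation into lower bounds and match each of them with a geometry-aware update.

**Original Contributions.** Write $H=1/(1-\gamma)$ and $A=|\mathcal A|$.

- In Section 3, we prove two lower bounds for learners that access the dynamics through an RL solver and a simulator. In both, the expert is a policy of the same MDP.
  - (i) Reverse-KL IRL needs $\Omega(\kappa)$ rounds, even for constant accuracy. For $\beta\ge1$ this is $\Omega(H)$.
  - (ii) Matching the expert's state occupancy to $\ell_1$ error $\varepsilon$ needs $\Omega(H/\varepsilon)$ rounds.
- In Section 4, we introduce a *drift-corrected* reward update for every $\ell_1$-Lipschitz convex objective. The change in the Fisher metric, which causes the constant residual of Diwan et al. (2026b), is cancelled by one extra term in the reward.
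- In Section 6, we prove the matching upper bounds. The function-space update is optimal for (i), and the drift-corrected update is optimal for (ii). Neither result assumes exponential-family occupancies, bounded curvature or coverage.

## 2 Background

**Notation.** We write $\Delta_X$ for the distributions on a finite set $X$, and $\langle\cdot,\cdot\rangle$ for the standard inner product. Squares, square roots and logarithms of vectors act entrywise. Logarithms are natural unless a base is shown.

**Preliminaries.** We consider a finite MDP $(\mathcal S,\mathcal A,\mu_0,P,\gamma)$ with $H\ge2$ and $A\ge2$, in which every state is reachable. The normalised occupancy $\rho_\pi(s,a)=\rho_\pi(s)\pi(a|s)$ is the unique solution of the flow equation
$$\rho_\pi(s')=(1-\gamma)\mu_0(s')+\gamma\sum_{s,a}P(s'|s,a)\rho_\pi(s,a).\tag{1}$$
A finite mixture of policies is identified with the policy that has the averaged occupancy. Define
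$$\mathcal H(\pi)=\mathbb E_{\rho_\pi}[-\log\pi(a|s)],\qquad D(\pi\|\pi')=\mathbb E_{\rho_\pi}\Big[\log\frac{\pi(a|s)}{\pi'(a|s)}\Big].$$

**Entropy-Regularized RL.** For a reward $r$, the soft value functions satisfy $Q_r=r+\gamma PV_r$ and $V_r(s)=\log\sum_a e^{Q_r(s,a)}$. The soft-optimal policy is $\pi_r=e^{Q_r-V_r}$, and we denote its occupancy by $\rho_r$. The zero reward gives the uniform policy.

**IRL by Reverse-KL Divergence Minimisation.** Given an expert occupancy $\rho_E>0$ and a weight $\beta>0$, the goal is to maximise
$$\mathcal J(\pi)=\mathcal H(\pi)-\beta\,\mathrm{KL}(\rho_\pi\|\rho_E).\tag{2}$$
Let $\mathcal J^\star$ be the maximum. The function-space update with step size $\alpha$ is
$$r_{k+1}=(1-\alpha)r_k+\alpha\beta\log(\rho_E/\rho_{r_k}).\tag{3}$$

We use three standard facts, proved in Appendix A.

**Fact 2.1 (Soft Suboptimality).** For all policies $\pi$ and rewards $r,r'$,
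$$\mathcal H(\pi)=\mathcal H(\pi_r)-\langle r,\rho_\pi-\rho_r\rangle-D(\pi\|\pi_r),\tag{4}$$
$$\langle r'-r,\rho_\pi-\rho_{r'}\rangle=D(\pi\|\pi_r)-D(\pi\|\pi_{r'})-D(\pi_{r'}\|\pi_r).\tag{5}$$

**Fact 2.2 (Policy & Occupancy KL).** If $\pi'>0$, then $D(\pi\|\pi')\le\mathrm{KL}(\rho_\pi\|\rho_{\pi'})\le H\,D(\pi\|\pi')$.

**Fact 2.3 (Simulation).** Let $\rho$ and $\rho'$ be the occupancies of $(\pi,P)$ and $(\pi',P')$ from the same $\mu_0$. Then
$$\|\rho-\rho'\|_1\le H\Big(\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1+\mathbb E_{\rho'}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\Big).$$

## 3 Limits of Reward Function Updates

We first specify what a learner may do. We then construct one family of MDPs that yields both lower bounds.

### 3.1 Assumptions

**Assumption 3.1 (RL Oracle).** Fix a precision $\eta\in(0,1/2]$. An *RL call* takes a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ and returns $\hat Q$ and $\hat\rho\in\Delta_{\mathcal S\times\mathcal A}$ with
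$$\|\hat Q-Q_r\|_\infty\le\eta,\qquad\|\log\hat\rho-\log\rho_r\|_\infty\le\eta.$$
The errors are otherwise arbitrary. The *returned policy* is $\hat\pi=\mathrm{softmax}(\hat Q)$.

The oracle is thus accurate at every state-action pair, including those that the policy almost never visits.

**Assumption 3.2 (Learner).** The learner knows $\mathcal S,\mathcal A,\mu_0,\gamma$ and its objective. For objective (2), it knows $\log\rho_E$ to within $\eta$ in every entry. It may be randomised and use unlimited computation.

In each *round*, it makes up to $M$ simultaneous RL calls, and then draws up to $M$ transitions from adaptively chosen state-action pairs. It finally outputs a finite mixture of policies, or a reward $r$, which stands for $\pi_r$. A run that submits or outputs a reward with $\|r\|_\infty>R$ counts as unsuccessful.

The parameters $M,R\ge1$ and $1/\eta$ can be arbitrarily large. The bound $R$ prevents the learner from undoing the finite precision by rescaling its rewards. It affects only the number of states in our examples.

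### 3.2 Reward Update Analysis

**Definition 3.3 (Hidden Ladder).** Fix integers $T,N\ge2$ and $n$, a mass $m\in(0,1/2]$, and positive weights $\omega_1,\dots,\omega_T$ that sum to one, with each $\omega_jn$ an integer.

- There are $2n$ states. The first $n$ form level $L_0$. The others are partitioned uniformly at random into levels $L_1,\dots,L_T$ with $|L_j|=\omega_jn$. Let $\sigma(s)$ be the level of $s$, and let $U_t=\bigcup_{j>t}L_j$.
- Each state independently ranks its actions from $1$ to $A$, uniformly at random. The action of rank $i$ has *jump* $\lfloor\log_N(A/i)\rfloor$. Hence exactly $\lfloor A/N^j\rfloor$ actions have jump at least $j$.
- Taking $a$ in $s$ leads to a uniformly random state of level $g(s,a)=\min\{T,\sigma(s)+\text{jump}\}$.
- The initial distribution is $\mu_0=m\,\mathrm{Unif}(L_0)+(1-m)\,\mathrm{Unif}(U_0)$.

Almost every action keeps the agent on its level. The solver would find the rare climbing actions if higher levels paid more. However, a reward chosen without knowledge of those levels gives all of them nearly the same average value. The solver can therefore push mass into the first unknown level, but has no reason to push it further.

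**Lemma 3.4 (One Level per Round).** *Let $\omega=\min\{m,\omega_1,\dots,\omega_T\}$, and suppose that*
$$N\ge\frac{10^3MTH^2}{\omega\eta},\qquad n\ge N^4(R+\log A)^2.\tag{6}$$
*Fix a policy $\pi^\circ$ and a learner with $K\le T-2$ rounds whose input does not depend on the random ladder. There is an oracle satisfying Assumption 3.1 such that, with probability at least $0.9$, both of the following hold.*

1. *We have $|\log\rho_{\pi^\circ}(s)-\log\mu_0(s)|\le\eta$ for all $s$.*
2. *The learner exceeds the reward bound, or its output has occupancy $\rho$ with $\rho(U_{K+1})\le\mu_0(U_{K+1})+m/32$.*

It remains to choose objectives under which climbing is necessary. For objective (2), we place nearly all hidden states on the top level. Reaching it gains about $\beta H\log N$ in total, while each rung costs about $(1+\beta)\log N$. The ladder can therefore have length proportional to
$$\kappa=\frac{1+\beta H}{1+\beta}.$$

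**Theorem 3.5 (No Acceleration for Reverse-KL IRL).** *Let $\kappa\ge600$ and $Z=\lceil10^3MH^3/\eta\rceil$. For every learner with at most $\kappa/200$ rounds, there are an MDP with $A=\lceil Z^{3+\beta}\rceil$ actions, a full-support expert policy and an oracle on which the learner achieves*
$$\mathcal J^\star-\mathcal J(\pi)<\tfrac16\beta\log Z$$
*with probability at most $0.1$. The right-hand side exceeds $4\beta$.*

Demonstrations often contain states but no actions. In that case a longer ladder is possible, because removing an initial imbalance of size $\varepsilon$ can require movement on $H/\varepsilon$ levels.

**Theorem 3.6 (Imitation from States).** *Let $\varepsilon\le1/12$, and suppose that $A\ge N$, where $N=\lceil40MH^4\log^2\!A/(\varepsilon^2\eta)\rceil$. For every learner with at most*
$$\frac{H}{64\,\varepsilon}\cdot\frac{\log A}{\log N}$$
*rounds, there are an MDP with $A$ actions, an expert policy and an oracle on which the learner achieves $\sum_s|\rho_\pi(s)-\rho_E(s)|\le\varepsilon$ with probability at most $0.1$. This holds even if the expert's state occupancy is known exactly.*

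In both theorems, the number of states is polynomial in $H$, $M$, $R$, $1/\eta$, $\log A$ and, where present, $1/\varepsilon$.

#### 3.2.1 Connection to Natural Gradient & Direct Optimisation

An RL call with reward $\log\pi$ evaluates the occupancy of a given policy $\pi$. A KL-penalised trust-region step is an RL call with a modified reward (Diwan et al., 2026a). Parallel calls also provide finite-difference curvature estimates in any fixed number of directions. The theorems cover any combination of these operations with momentum, line search or learnt preconditioners.

In particular, the ideal one-step preconditioner cannot be obtained in fewer than $\Omega(\kappa)$ rounds. Facts 2.1 and 2.2 show that $\kappa$ bounds the condition number of (2) relative to $D$, which might suggest a Nesterov-type method with $\sqrt\kappa$ steps. Theorem 3.5 rules this out, even if logarithmic factors in the size of the MDP are allowed.

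## 4 Drift-Corrected Reward Updates

We now construct an update that attains the bound of Theorem 3.6. It applies to a much larger class of objectives.

### 4.1 Assumptions & Remarks

**Assumption 4.1 (Lipschitz Convex Objective).** The learner minimises $F(\rho_\pi)$, where
$$F(\rho)=\max_{w\in\mathcal W}\ \langle w,\rho\rangle-\varphi(w).$$
Here $\mathcal W\subseteq[-1,1]^{\mathcal S\times\mathcal A}$ is a known compact convex set, and $\varphi$ is a known continuous convex function.

By the minimax theorem, every convex function that is $1$-Lipschitz in $\ell_1$ on the simplex has this form. One takes $\mathcal W$ to be the whole cube and $\varphi$ to be the convex conjugate. Taking $\varphi(w)=\langle w,\rho_E\rangle$ gives apprenticeship learning with any convex class of bounded costs. Taking all functions $\mathcal S\to[-1,1]$ as that class gives the objective of Theorem 3.6.

### 4.2 Reward Update Analysis

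Start from $r_1=0$. At step $k$, make one RL call with $r_k$, and let $\nu_k$ be the reported occupancy. Set
$$w_k\in\arg\max_{w\in\mathcal W}\ \sum_{i=1}^k\big(\langle w,\nu_i\rangle-\varphi(w)\big)-\tfrac12\langle w^2,\nu_k\rangle,\tag{7}$$
$$r_{k+1}=-\frac1{100H}\Big(\sum_{i=1}^kw_i+w_k+\tfrac12w_k^2\Big).\tag{8}$$
After $K$ steps, output the uniform mixture of the returned policies. For imitation from states, (7) has the closed form
$$w_k(s)=\mathrm{clip}_{[-1,1]}\left(\frac{\sum_{i\le k}(\nu_i(s)-\rho_E(s))}{\nu_k(s)}\right),$$
which uses only state density ratios.

The penalty $\langle w^2,\nu_k\rangle$ is the uncentred Fisher metric of the current occupancy. It changes at every step, and the accumulated change can be of order $K$. However, *the metric is linear in the occupancy, so its drift is itself a reward and can be passed to the RL solver*. This is the role of $\frac12w_k^2$ in (8). The device comes from the area-convex regulariser of Sherman (2017). The extra copy of $w_k$ is an optimistic prediction (Rakhlin and Sridharan, 2013).

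To state the cancellation, put $w_0=0$, $\nu_0=\nu_1$, $\nu_{K+1}=\nu_K$ and $\bar\nu=\frac1K\sum_{k=1}^K\nu_k$. Define
$$d_k=w_k-w_{k-1},\qquad c_k=\tfrac12(w_k^2-w_{k-1}^2),\qquad h_k=\|\sqrt{\nu_k}-\sqrt{\nu_{k-1}}\|_2.$$

**Lemma 4.2 (Reward Player Regret).**
$$KF(\bar\nu)\le\tfrac12+\sum_{k=1}^K\Big[\langle w_k+c_k,\nu_k\rangle-\varphi(w_k)+\langle c_k,\nu_{k-1}-\nu_k\rangle-\tfrac12\langle d_k^2,\nu_{k-1}\rangle\Big].$$

**Lemma 4.3 (Policy Player Regret).** *For every policy $\pi$,*
$$\sum_{k=1}^K\langle w_k+c_k,\nu_k-\rho_\pi\rangle\le100H\log A+5+808\eta K+\sum_{k=1}^K\Big[\langle d_k+c_k,\nu_k-\nu_{k+1}\rangle-50h_k^2\Big].$$

Lemma 4.3 moves the drift $c_k$ onto a fixed occupancy, where it telescopes. The remaining errors are products of a change in $w$ and a change in $\nu$, and the two negative terms absorb them.

## 5 Related Work

Before giving the matching upper bounds, we place these results among earlier work on the cost of IRL and on acceleration.

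**Reward Updates & Convex MDPs.** Abbeel and Ng (2004) and Syed and Schapire (2007) bound the number of RL calls for feature matching, with accuracy dependence $\varepsilon^{-2}$. Hazan et al. (2019) and Zahavy et al. (2021) reduce general convex objectives to sequences of RL problems. The closest upper bound is that of Moreno et al. (2024). They apply mirror descent with the conditional entropy to $\ell_1$-Lipschitz objectives in finite-horizon MDPs, and obtain the rate $1/\sqrt K$. We obtain $1/K$ and a matching lower bound.

**Area Convexity & Relative Smoothness.** Sherman (2017) solved box-simplex games at rate $1/K$ using entropy plus a quadratic weighted by the simplex variable. Cohen et al. (2021) and Jambulapati and Tian (2023) simplified and extended that method. Given the transition table, it can be applied to the occupancy linear program for total variation. Update (7)–(8) carries the idea to a black-box RL solver and general objectives, with no dependence on $|\mathcal S|$. It pairs an optimistic player with a player who moves second, as in Wang and Abernethy (2018).

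Our analysis of update (3) is the standard relative-smoothness argument (Bauschke et al., 2017; Lu et al., 2018), in the conditional-entropy geometry of Neu et al. (2017). The inequality it needs, Fact 2.2, also appears in Diwan et al. (2026b). We include this analysis to show that Theorem 3.5 is tight.

**Lower Bounds.** Dragomir et al. (2022) rule out acceleration under general relative smoothness, and Aguirre and Ostrovskii (2026) do so for the entropy. Their adversary chooses an unknown objective, whereas ours is the fixed objective (2). Johnson et al. (2023) prove a horizon lower bound for policy mirror descent, and Huang et al. (2022) prove one for the number of deployments in RL. Both concern the difficulty of solving an RL problem, which our oracle does in one call. Our construction combines combination locks with hidden latent states (e.g., Du et al., 2019) and the round-by-round hiding argument of Nemirovski (1994).

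## 6 Convergence Analysis

Both updates use one RL call per round and no simulator.

**Theorem 6.1 (Function-Space Update).** *Run (3) with the reported occupancies, $r_0=0$ and $\alpha=1/(1+\beta H)$. After $K$ calls,*
$$\mathcal J^\star-\mathcal J(\pi_{r_K})\le\frac{(1+\beta)\log A}{e^{K/\kappa}-1}+4\beta\eta K.$$

**Theorem 6.2 (Drift-Corrected Update).** *Under Assumption 4.1, the output $\bar\pi$ of (7)–(8) after $K$ calls satisfies*
$$F(\rho_{\bar\pi})-\min_\pi F(\rho_\pi)\le\frac{105H\log A}{K}+500H\eta.$$

Combining these with Section 3 gives our main conclusion.

**Corollary 6.3 (Optimal Number of Reward Updates).** *Let $\varepsilon\le1/12$, and let $\eta$ be a sufficiently small inverse polynomial in $H$, $\log A$ and $1/\varepsilon$. In the parameter ranges of Theorems 3.5 and 3.6, the worst-case number of rounds is bounded as follows.*

| Goal | Necessary | Sufficient |
|---|---|---|
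| Reverse-KL IRL to accuracy $\beta\varepsilon$ | $\Omega(\kappa)$ | $O\big(\kappa\log(H\log A/\varepsilon)\big)$ |
| Lipschitz convex objective, or imitation from states, to accuracy $\varepsilon$ | $\Omega\Big(\dfrac{H\log A}{\varepsilon\log(MH\log A/\varepsilon)}\Big)$ | $O\Big(\dfrac{H\log A}{\varepsilon}\Big)$ |

For $\beta=1$ and accuracy $\frac1{30}\log A$, the first row is tight up to an absolute constant. Theorem 3.5 requires more than $\kappa/200$ rounds, and Theorem 6.1 needs only $\lceil5\kappa\rceil$ when $\eta\le1/(5000\kappa)$.

**Remark 6.4 (Reward Bounds).** Both updates belong to the class covered by the lower bounds. The rewards (8) are at most $(K+2)/(100H)$ in magnitude. On a ladder, $\rho_r(s)/\mu_0(s)\in[1/H,2/\omega]$ and $\|\log\pi_r\|_\infty\le2H\|r\|_\infty+\log A$. Hence the first $K$ iterates of (3) are bounded independently of $n$, and $R$ can be chosen so that it never binds.

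## 7 Discussion & Limitations

Reverse-KL IRL with $\beta\ge1$ costs about $H$ sequential RL problems, and the function-space update already achieves this. For imitation from states, the cost is about $H/\varepsilon$. It is attained by Fisher preconditioning once the reward accounts for the motion of the metric.

Our lower bounds concern black-box access at finite precision. They do not apply to a learner that reads the whole transition table, and they do not exclude faster convergence near the optimum or on special MDPs. The hard instances have many actions, and in Theorem 3.5 this number grows exponentially with $\beta$. We do not show that the factor $\log(1/\varepsilon)$ in the first row of Corollary 6.3 is necessary. We also count RL calls, and not the samples needed to implement them.

One gap remains for smooth divergences between *state* occupancies, such as the Jensen–Shannon divergence. Up to constants, this divergence lies between the squared $\ell_1$ distance and the $\ell_1$ distance. For a realisable expert, our results therefore place its complexity between $\Omega(H/\sqrt\varepsilon)$ and $O(H\log A/\varepsilon)$. This settles the dependence on the horizon, but leaves the dependence on $\varepsilon$ open.

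## A Section 2 Details

**Proof of Fact 2.1.** We have $\log\pi_r=r+\gamma PV_r-V_r$. Taking expectations under $\rho_\pi$ and using (1) gives
$$D(\pi\|\pi_r)=(1-\gamma)\langle\mu_0,V_r\rangle-\langle r,\rho_\pi\rangle-\mathcal H(\pi).$$
This vanishes at $\pi=\pi_r$, which gives (4). Substituting it for each of the three divergences gives (5). ∎

**Proof of Fact 2.2.** By the chain rule, $\mathrm{KL}(\rho_\pi\|\rho_{\pi'})$ is the sum of $D(\pi\|\pi')$ and the divergence between the state marginals. By (1), joint convexity and data processing, the latter is at most $\gamma\,\mathrm{KL}(\rho_\pi\|\rho_{\pi'})$. Both inequalities follow. ∎

**Proof of Fact 2.3.** The distance $\|\rho-\rho'\|_1$ is at most the policy term plus the distance between the state marginals. By (1), the latter is at most $\gamma\|\rho-\rho'\|_1+\gamma\,\mathbb E_{\rho'}\|P-P'\|_1$. Rearranging proves the claim. ∎

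We also use the following elementary inequalities, for vectors $x,y,f$ and distributions $p,q$:
$$\|\mathrm{softmax}(x)-\mathrm{softmax}(y)\|_1\le\|x-y\|_\infty,\tag{9}$$
$$\|\sqrt p-\sqrt q\|_2^2\le\min\{\mathrm{KL}(p\|q),\|p-q\|_1\},\tag{10}$$
$$\mathrm{KL}(p\|q)\ge\mathbb E_pf-\log\mathbb E_qe^f.\tag{11}$$

## B Section 3 Proofs

**Proof of Lemma 3.4.** Fix the learner's random seed, and stop the run if it exceeds the reward bound. Put
$$b=\frac{\omega}{2H},\qquad\xi=\frac{b\eta}{4H^2},\qquad B=H(R+\log A).$$

Suppose that every transition of an MDP is uniform on some level. By (1), each of its state occupancies is constant on levels and gives every level mass at least $b$. For two such occupancies,
$$\|\rho-\rho'\|_1\le b\eta/2\quad\Longrightarrow\quad\max_s|\log\rho(s)-\log\rho'(s)|\le\eta/2.\tag{12}$$

We first analyse a run in which all RL calls receive the *proposed answers* of Step 3. Step 4 shows that these answers are valid with high probability.

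*Step 1: revealed information.* Call a state *exposed* once it has been an input or output of the simulator. For $0\le t\le K$, let $\mathcal F_t$ be generated by:

- the levels $L_0,\dots,L_t$;
- the values $\min\{g(s,a),t+1\}$ for all $(s,a)$;
- the simulator transcript of the first $t$ rounds, with the levels and rankings of all exposed states.

The proposed answers in round $t+1$ will depend only on $\mathcal F_t$ and $L_{t+1}$. By induction, the rewards submitted in that round are $\mathcal F_t$-measurable, and the output is $\mathcal F_K$-measurable.

The learner's choices depend only on revealed data. Each observed draw from level $j$ has probability $1/|L_j|$ under every ladder consistent with those data. Conditional on $\mathcal F_t$, the ladder is therefore uniform among the consistent ladders. Let $X$ be the set of exposed states, so $|X|\le2MT$. There are two consequences.

**(A)** For $j>t$, the set $L_j\setminus X$ is a uniformly random subset of $U_t\setminus X$ of known size.

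**(B)** If we also condition on all levels, then for each $s\notin X$ and each $a$,
$$\Pr\big(g(s,a)>\max\{\sigma(s),t+1\}\big)\le1/N.$$

To check (B) when $\sigma(s)>t$, note that the ranking at $s$ is still uniform. When $\sigma(s)\le t$, put $j=t+1-\sigma(s)$. The actions with jump at least $j$ are known. Those with jump at least $j+1$ form a uniformly random subset of them, of relative size at most $1/N$.

*Step 2: occupancies.* Define the *frozen* MDP by the target levels
$$g'(s,a)=\min\big\{g(s,a),\max\{\sigma(s),t+1\}\big\}.$$
Let $\pi$ be an $\mathcal F_t$-measurable policy, and let $\rho'_\pi$ be its frozen occupancy. All levels above $t$ are absorbing, and levels above $t+1$ receive no mass from other levels. Hence
$$\rho'_\pi(s)=\mu_0(s)\qquad\text{for all }s\in U_{t+1},\tag{13}$$
and $\rho'_\pi$ is determined by $\mathcal F_t$ and $L_{t+1}$.

Exposed states have total frozen occupancy at most $|X|/(\omega n)\le1/N$. Together with (B), this shows that the pairs with $g\ne g'$ have expected $\rho'_\pi$-mass at most $2/N$. Fact 2.3 gives $\mathbb E\|\rho_\pi-\rho'_\pi\|_1\le4H/N$. By Markov's inequality and (6),
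$$\Pr\big(\|\rho_\pi-\rho'_\pi\|_1>b\eta/4\big)\le\frac{32H^2}{N\omega\eta}\le\frac{0.032}{MT}.\tag{14}$$
By convexity, the same bound holds for a finite mixture of such policies. It also holds for $\pi^\circ$ with $g'(s,a)=\sigma(s)$, in which case the frozen state occupancy is $\mu_0$.

*Step 3: values.* Let $r$ be an $\mathcal F_t$-measurable reward with $\|r\|_\infty\le R$. Define the *merged* kernel $\hat P$ by replacing every transition to a level above $t$ with $\mathrm{Unif}(U_t)$. Let $(\hat Q,\hat V,\hat\pi)$ be its soft-optimal solution for $r$. This solution is $\mathcal F_t$-measurable, and $\|\hat V\|_\infty\le B$. The proposed answer is $(\hat Q,\rho'_{\hat\pi})$, which depends only on $\mathcal F_t$ and $L_{t+1}$, as promised.

Fix $j>t$, and compare the averages of $\hat V$ over $L_j$ and $U_t$. Deleting $X$ changes each average by at most $2B|X|/(\omega n)$. After this deletion, (A) shows that their difference has mean zero and variance at most $2B^2/(\omega n)$. Since (6) gives $|X|\le\sqrt{\omega n}/8$, the original difference has second moment at most $4B^2/(\omega n)$. Markov's inequality for its square and a union bound over $j$ yield
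$$\Pr\big(\|(P-\hat P)\hat V\|_\infty>\xi\big)\le\frac{4TB^2}{\omega n\xi^2}=\frac{256TH^8(R+\log A)^2}{\omega^3\eta^2n}\le\frac{0.001}{MT}.\tag{15}$$

Outside this event, $\|Q_r-\hat Q\|_\infty\le\xi+\gamma\|Q_r-\hat Q\|_\infty$. Thus
$$\|Q_r-\hat Q\|_\infty\le H\xi\le\eta/4,\qquad\|\log\pi_r-\log\hat\pi\|_\infty\le\eta/2.$$
By (9) and Fact 2.3, $\|\rho_r-\rho_{\hat\pi}\|_1\le H^2\xi=b\eta/4$. If the event in (14) also fails for $\hat\pi$, then
$$\|\rho_r-\rho'_{\hat\pi}\|_1\le b\eta/2.\tag{16}$$
Combining (12) with the bound on the log-policies shows that the proposed answer satisfies Assumption 3.1.

*Step 4: conclusion.* Apply (14), and (15) where relevant, to every RL call, to the output and to $\pi^\circ$. These are at most $MK+2\le MT$ objects. With probability at least $0.96$, none of the bad events occurs.

Let the actual oracle give the proposed answer when it is valid, and the exact answer otherwise. On the good event, the actual run coincides with the run just analysed. Claim 1 follows from (12).

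By (14) or (16), the output occupancy is within $b\eta/2\le m/16$ in $\ell_1$ of a frozen occupancy with $t=K$. The two occupancies therefore differ by at most $m/32$ on any set. Claim 2 follows from (13). ∎

**Proof of Theorem 3.5.** Since $H\ge\kappa\ge600$, we have $\beta H\ge1$ and $\ell:=\log Z\ge26$. Choose
$$T=\lfloor\kappa/100\rfloor,\qquad m=\tfrac12,\qquad N=Z^3,\qquad\omega_1=\dots=\omega_{T-1}=Z^{-2}.$$
Then $\omega_T\ge1/2$ and $\kappa/200\le T-2$. The first condition in (6) holds, and we take the smallest admissible $n$ satisfying the second.

The expert is uniform on $U_0$. On $L_0$, it plays a fixed action $a_0$ with probability $1-Z^{-2}$, and a uniform action otherwise. Give the learner $\mu_0(s)\pi_E(a|s)$ as its estimate of $\rho_E$. This input does not depend on the ladder.

Apply Lemma 3.4 with $\pi^\circ=\pi_E$ and work on its good event. By claim 1, the estimate is valid and lies within a factor of two of $\rho_E$.

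*The optimal value is large.* Let $\pi^+$ be uniform on $L_T$. Elsewhere, let it be uniform over the actions with positive jump, of which there are at least $A/(2N)$. Its occupancy below the top level has mass at most $1-\gamma^T\le T/H$, and it loses at most $\log(2N)$ of entropy in those states.

We have $\rho_E(s,a)\ge1/(4nA)$ on $U_0$ and $\rho_E(s,a)\ge1/(4nAZ^2)$ on $L_0$. Also, $\rho_{\pi^+}(s)\le1/|L_{\sigma(s)}|$. Hence the ratio $\rho_{\pi^+}/\rho_E$ is at most $8$ on the top level and at most $8NZ^2\le Z^6$ below it. Since $(1+\beta)T/H\le\beta/50$,
$$\mathcal J^\star\ge\log A-\frac{(1+\beta)T}{H}\,6\ell-\beta\log8\ge\log A-0.12\beta\ell-3\beta.\tag{17}$$

*The learner's value is small.* Suppose that the learner respects the reward bound, and let $\pi$ and $\rho$ be its output policy and occupancy. Put $x=\rho(L_0\times\{a_0\})$. Let $Y$ contain all other pairs below the top level, and put $y=\rho(Y)$. Claim 2 gives $x+y\ge\frac12-\frac1{64}>0.48$.

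At each $s\in L_0$, apply (11) to $\pi(\cdot|s)$ and the uniform distribution, with $f=\beta\ell\,\mathbf 1_{a_0}$. Averaging over states gives
$$\mathcal H(\pi)\le\log A-\beta\ell x+Z^\beta/A\le\log A-\beta\ell x+\beta,$$
where we used $Z^\beta/A\le Z^{-3}\le1/H\le\beta$.

Moreover, $\rho_E(Y)\le T/Z^2\le1/Z$. Applying (11) with $f=\ell\,\mathbf 1_Y$ gives $\mathrm{KL}(\rho\|\rho_E)\ge\ell y-1$. Therefore
$$\mathcal J(\pi)\le\log A-0.48\beta\ell+2\beta.$$
By (17), the gap is at least $\beta(0.36\ell-5)\ge\beta\ell/6$.

With probability at least $0.9$ over the ladder and the run, the input is thus valid and the learner is unsuccessful. By averaging, some fixed ladder with valid input has the stated property. ∎

**Proof of Theorem 3.6.** Choose
$$m=3\varepsilon,\qquad T_0=\Big\lfloor\frac H{6\varepsilon}\Big\rfloor,\qquad J=\lfloor\log_NA\rfloor,\qquad T=JT_0,\qquad\omega_j=\frac1T.$$
Then $T_0\ge\max\{4,H/(8\varepsilon)\}$ and $\log A/(2\log N)\le J\le\log A$. In particular, $\omega\ge3/(4T)$ and $T\le H\log A/(6\varepsilon)$, so $N$ satisfies (6). Take the smallest admissible $n$ satisfying (6).

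Let $q$ be uniform on $L_0$ with total mass $m/H$, and uniform on $U_0$ with total mass $1-m/H$. This distribution does not depend on the ladder.

*An expert realises $q$.* Every state has actions with each of the jumps $0,\dots,J$. Divide levels $1,\dots,T$ into $T_0$ consecutive blocks of $J$ levels. Each block has $q$-mass $\bar q=(1-m/H)/T_0$.

On $L_0$, the expert chooses a jump uniformly from $\{1,\dots,J\}$. In block $i$, it chooses jump $J$ with probability $p_i$ and jump $0$ otherwise, where
$$p_i=p_0\Big(1-\frac i{T_0}\Big),\qquad p_0=\frac m{H\bar q}=\frac{mT_0}{H-m}\le1.$$
Level $L_0$ has occupancy $m/H$. For each level in block $i$, multiplying (1) by $J$ and substituting $q$ gives the condition
$$\bar q=\frac{1-m}{HT_0}+\gamma(1-p_i)\bar q+\gamma p_{i-1}\bar q.$$
It holds because $(p_{i-1}-p_i)\bar q=m/(HT_0)$. By uniqueness, the expert's state occupancy is exactly $q$.

*The learner cannot match $q$.* The round budget satisfies $K\le T/4\le T/2-1$. Hence $U_{K+1}$ contains a fraction $u\ge1/2$ of $U_0$. On the good event of Lemma 3.4, a learner that respects the reward bound has
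$$q(U_{K+1})-\rho(U_{K+1})\ge\gamma mu-\frac m{32}\ge\frac{7m}{32}.$$
Its $\ell_1$ error is at least $7m/16>\varepsilon$. Averaging over ladders completes the proof. ∎

## C Section 4 Proofs

**Proof of Lemma 4.2.** Let $\Lambda_k$ be the objective in (7), and let $\Lambda_0(w)=-\frac12\langle w^2,\nu_0\rangle$. Strong concavity and optimality of $w_{k-1}$ give
$$\Lambda_{k-1}(w_k)\le\Lambda_{k-1}(w_{k-1})-\tfrac12\langle d_k^2,\nu_{k-1}\rangle.$$
For $k=1$ this is an equality. By definition,
$$\Lambda_k(w_k)=\Lambda_{k-1}(w_k)+\langle w_k,\nu_k\rangle-\varphi(w_k)-\tfrac12\langle w_k^2,\nu_k-\nu_{k-1}\rangle.$$
Set $\Psi_k=\Lambda_k(w_k)+\frac12\langle w_k^2,\nu_k\rangle$. The two displays imply
$$\Psi_k-\Psi_{k-1}\le\langle w_k,\nu_k\rangle-\varphi(w_k)+\langle c_k,\nu_{k-1}\rangle-\tfrac12\langle d_k^2,\nu_{k-1}\rangle.$$
Sum over $k$, and use $\Psi_0=0$ and $\Psi_K\ge\max_{\mathcal W}\Lambda_K\ge KF(\bar\nu)-\frac12$. ∎

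**Proof of Lemma 4.3.** Put $e_k=d_k+c_k$, $e_0=0$, $r_0=0$ and $\rho_k=\rho_{r_k}$. Note that $\|e_k\|_\infty\le5/2$. By (8), for every $k\ge1$,
$$r_k-r_{k-1}=-\frac{w_{k-1}+e_{k-1}}{100H}.$$
Sum (5) over $k$. Using $D(\pi\|\pi_{r_0})\le\log A$ and Fact 2.2, we obtain
$$\sum_{k=1}^K\langle w_{k-1}+e_{k-1},\rho_k-\rho_\pi\rangle\le100H\log A-100\sum_{k=1}^K\mathrm{KL}(\rho_k\|\rho_{k-1}).$$

The oracle guarantees $\|\nu_k-\rho_k\|_1\le2\eta$. Replacing $\rho_k$ by $\nu_k$ on the left therefore costs at most $8\eta$ per term. By (10) and the triangle inequality, $h_k^2\le2\,\mathrm{KL}(\rho_k\|\rho_{k-1})+16\eta$. Hence
$$\sum_{k=1}^K\langle w_{k-1}+e_{k-1},\nu_k-\rho_\pi\rangle\le100H\log A+808\eta K-50\sum_{k=1}^Kh_k^2.$$

Finally, $w_k+c_k=(w_{k-1}+e_{k-1})+(e_k-e_{k-1})$. Summation by parts, with $\nu_{K+1}=\nu_K$, gives
$$\sum_{k=1}^K\langle e_k-e_{k-1},\nu_k-\rho_\pi\rangle=\langle e_K,\nu_K-\rho_\pi\rangle+\sum_{k=1}^K\langle e_k,\nu_k-\nu_{k+1}\rangle.$$
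The first term on the right is at most $5$. Adding the last two displays proves the lemma. ∎

## D Section 6 Proofs

**Proof of Theorem 6.1.** Write $\pi_k=\pi_{r_k}$, $\rho_k=\rho_{r_k}$ and $\delta_k=r_k-\beta\log(\rho_E/\rho_k)$. By (4), every policy $\pi$ satisfies
$$\mathcal J(\pi)=\mathcal J(\pi_k)-\langle\delta_k,\rho_\pi-\rho_k\rangle-D(\pi\|\pi_k)-\beta\,\mathrm{KL}(\rho_\pi\|\rho_k).$$
Subtract this identity for $\pi_{k+1}$ and apply both sides of Fact 2.2:
$$\mathcal J(\pi)-\mathcal J(\pi_{k+1})\le-\langle\delta_k,\rho_\pi-\rho_{k+1}\rangle-(1+\beta)D(\pi\|\pi_k)+\alpha^{-1}D(\pi_{k+1}\|\pi_k).$$

The update satisfies $\|\alpha^{-1}(r_{k+1}-r_k)+\delta_k\|_\infty\le2\beta\eta$. With $\lambda=1-1/\kappa$, identity (5) gives
$$\mathcal J(\pi)-\mathcal J(\pi_{k+1})\le\alpha^{-1}\big(\lambda D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})\big)+4\beta\eta.\tag{18}$$
Taking $\pi=\pi_k$ shows that $\mathcal J$ decreases by at most $4\beta\eta$ per step. Thus, for $k<K$,
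$$\mathcal J^\star-\mathcal J(\pi_K)-4\beta\eta K\le\mathcal J^\star-\mathcal J(\pi_{k+1})-4\beta\eta.$$

Now take $\pi$ optimal in (18), multiply by $\lambda^{K-1-k}$, and sum over $k=0,\dots,K-1$. The divergences telescope, leaving
$$\kappa(1-\lambda^K)\big(\mathcal J^\star-\mathcal J(\pi_K)-4\beta\eta K\big)\le\alpha^{-1}\lambda^K\log A.$$
The claim follows from $(\alpha\kappa)^{-1}=1+\beta$ and $\lambda\le e^{-1/\kappa}$. ∎

**Proof of Theorem 6.2.** Fix a policy $\pi$. Since $\sum_kc_k=\frac12w_K^2$,
$$\sum_{k=1}^K\big(\langle w_k+c_k,\rho_\pi\rangle-\varphi(w_k)\big)\le KF(\rho_\pi)+\tfrac12.$$
Lemmas 4.2 and 4.3 therefore give
$$K\big(F(\bar\nu)-F(\rho_\pi)\big)\le100H\log A+6+808\eta K+\sum_{k=1}^K(E_k-50h_k^2),\tag{19}$$
where
$$E_k=\langle d_k+c_k,\nu_k-\nu_{k+1}\rangle+\langle c_k,\nu_{k-1}-\nu_k\rangle-\tfrac12\langle d_k^2,\nu_{k-1}\rangle.$$

We bound $E_k$ one coordinate at a time. At a fixed state-action pair, set
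$$v=\sqrt{\nu_{k-1}},\qquad x=|\sqrt{\nu_k}-\sqrt{\nu_{k-1}}|,\qquad y=|\sqrt{\nu_{k+1}}-\sqrt{\nu_k}|,\qquad z=x+y.$$
Then
$$|\nu_k-\nu_{k-1}|+|\nu_{k+1}-\nu_k|\le x(2v+x)+y(2v+2x+y)=2vz+z^2.$$
Since $|c_k|\le|d_k|\le2$, this coordinate contributes at most
$$2|d_k|(2vz+z^2)-\tfrac12d_k^2v^2\le8z^2+4z^2\le24(x^2+y^2).$$
Hence $E_k\le24(h_k^2+h_{k+1}^2)$. As $h_{K+1}=0$, the sum in (19) is nonpositive.

By (9) and Fact 2.3, the occupancy of the $k$-th returned policy is within $(H+2)\eta$ of $\nu_k$ in $\ell_1$. Since $F$ is $1$-Lipschitz,
$$F(\rho_{\bar\pi})-F(\rho_\pi)\le\frac{100H\log A+6}{K}+(810+H)\eta.$$
The theorem follows from $H\ge2$ and $A\ge2$. ∎
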